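\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[parfill]{parskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Vp}{\mathcal{V}}
\newcommand{\Lp}{\mathcal{L}}
\newcommand{\Gp}{\mathcal{G}}
\newcommand{\Ep}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\dotprod}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{note}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{On Arbitrarily Slow Algebraic Convergence of Alternating Least Squares for Open Sets of Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
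The alternating least squares method for the canonical tensor format is known to slow down when rank-one terms diverge. We show that this slowdown has no uniform algebraic bound, even for generic data. Let $m\ge1$, let the order be at least three, let the number of terms be $r\ge\frac32(m+3)(m+6)$, and let all mode sizes be at least $r$. For every positive definite system matrix there are open sets of right-hand sides and of initial guesses on which the represented tensors converge to a tensor of rank greater than $r$. After $k$ sweeps the objective exceeds its limit by an amount of exact order $k^{-1/(2m+1)}$. The proof combines a convergence theorem for diverging parameters with a family of degenerate tensors built from points on plane curves.
\end{abstract}

{\bf Keywords}: canonical tensor format, alternating least squares, rate of convergence, border rank, diverging components, swamp.

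{\bf MSC}: 15A69, 49M20, 65K05, 90C26, 14N07.

\section{Introduction}\label{sec:intro}
Sums of rank-one tensors are a basic tool for compressing high-dimensional arrays and for solving linear systems in tensor spaces. Let $\Vp=\bigotimes_{\mu=1}^d\R^{n_\mu}$, $d\ge3$, carry the Euclidean inner product. For a symmetric positive definite operator $A$ on $\Vp$ and $b\in\Vp$, the objective function is
\[
 f(v)=\tfrac12\dotprod{Av}{v}-\dotprod bv .
\]
The choice $A=I$ gives the least squares approximation of $b$. The function is minimised over the canonical format with $r$ terms,
\[
 U:P=\prod_{\mu=1}^d\R^{n_\mu\times r}\to\Vp,\qquad
 U(p_1,\dots,p_d)=\sum_{i=1}^r\bigotimes_{\mu=1}^d p_{\mu,i},
\]
where $p_{\mu,i}$ is the $i$-th column of $p_\mu$. A sweep of the alternating least squares (ALS) method consists of the micro-steps
\[
 p_\mu^{k+1}=\operatorname*{argmin}_{q}\,
 f\bigl(U(p_1^{k+1},\dots,p_{\mu-1}^{k+1},q,p_{\mu+1}^k,\dots,p_d^k)\bigr),
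 \qquad\mu=1,\dots,d .
\]
We write $v_k=U(p^k)$ for the represented tensors.

Espig, Hackbusch and Khachatryan \cite{EHK} analyse $(v_k)$ for arbitrary multilinear formats under the assumption that $(p^k)$ is bounded. They describe superlinear, linear and sublinear convergence, see also \cite{EK}. Their sublinear example occurs at one exceptional value of a parameter. For $r=1$ this is unavoidable: the iteration always converges \cite{U15}, and it does so linearly for almost every tensor \cite{HL} (both for $A=I$). For larger $r$, local linear convergence is known near nondegenerate minimisers \cite{U12}, and explicit local rates are known for orthogonal and incoherent decompositions \cite{HINW}.

These results do not apply when rank-one terms diverge. De Silva and Lim \cite{dSL} showed that best approximations can fail to exist on sets of positive measure, and minimising sequences then have diverging terms \cite{dSL,KDS}. The geometry of such terms is studied in \cite{SdL}. The accompanying slow progress of ALS is called a swamp \cite{MB,Paa}. The closest earlier work on its dynamics is that of Mohlenkamp \cite{Moh}, who examines swamps in families of model problems, and of Mohlenkamp, Young and B\'ar\'any \cite{MYB}, who analyse block coordinate descent in narrow valleys.

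How slow can ALS be once exceptional data and exceptional initial guesses are discarded? We prove that the exponent of convergence can be arbitrarily small. The notation $\alpha\asymp\beta$ means that $\alpha/\beta$ stays between two positive constants.

\begin{theorem}\label{thm:main}
Let $m\ge1$ be an integer, let $d\ge3$, and let
\[
 n_1,\dots,n_d\ \ge\ r\ \ge\ r_m:=\tfrac32(m+3)(m+6).
\]
For every symmetric positive definite $A$ there are non-empty open sets $\mathcal B\subset\Vp$ and $\mathcal P\subset P$ such that the following holds for all $b\in\mathcal B$ and $p^1\in\mathcal P$.
\begin{itemize}
\item[(i)] Every micro-step has a unique solution, and $v_k$ converges to a tensor $\bar v$ of rank greater than $r$.
\item[(ii)] $f(v_k)-f(\bar v)\asymp k^{-1/(2m+1)}$.
\item[(iii)] The largest rank-one term of $v_k$ has norm $\asymp k^{(2m+6)/(2m+1)}$.
\end{itemize}
The constants may depend on $b$ and $p^1$, but not on $k$.
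\end{theorem}

By (ii), both $\|v_k-\bar v\|$ and $f(v_k)-\inf f\circ U$ are at least a constant times $k^{-1/(2m+1)}$. The theorem does not assert that $\bar v$ minimises $f$ over the closure of the format, and it gives no estimate for the size of the open sets.

The mechanism is as follows. When all unfoldings have rank $r$, a micro-step is a small change of basis in one mode. We construct a part of the boundary of the format at which halving the distance $\eps$ to the boundary, with the other visible coordinates held fixed, requires changes of basis of total size $\eps^{-m}$. The gain in $f$ is only of order $\eps$. Since a step gains the square of its length, the halving takes about $\eps^{-(2m+1)}$ sweeps.

Several known ideas enter the construction. Multiplication tensors of smoothable algebras have minimal border rank \cite{BL}. Factors can be recovered from quotients of slices \cite{LRA}. We also use vector fields tangent to a hypersurface in the manner of Saito \cite{Sai}, and coordinates built from successive flows as in sub-Riemannian geometry \cite{Bel}. The main algebraic input is Stanley's Lefschetz theorem for monomial complete intersections \cite{Sta}.

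Section \ref{sec:boundary} describes the format near its boundary. Section \ref{sec:als} expresses ALS by changes of basis. The convergence analysis is carried out in Section \ref{sec:analysis}, and Section \ref{sec:examples} contains examples.

\section{Description of the Canonical Format near its Boundary}\label{sec:boundary}

\begin{note}
We write $v_{(\mu)}$ for the unfolding of $v$ whose rows are indexed by mode $\mu$, and $Z\times_\mu v$ for the tensor with unfolding $Zv_{(\mu)}$. For $X=(X_1,\dots,X_d)\in\mathfrak g:=\prod_\mu\R^{n_\mu\times n_\mu}$ we set $X\cdot v=\sum_\mu X_\mu\times_\mu v$.
\end{note}

\begin{defn}[Boundary Chart]\label{def:chart}
Let $M$ be a real analytic manifold and $\eps$ an analytic function on $M$ with $d\eps\neq0$. Put $D=\{\eps=0\}$, and let $\Lp$ denote the analytic vector fields tangent to $D$. A \emph{boundary chart} consists of an analytic map $v:M\to\Vp$ and a linear map $\mathfrak g\to\Lp$, $X\mapsto X^\#$, such that
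\begin{itemize}
\item[(i)] $dv(X^\#)=X\cdot v$ for all $X\in\mathfrak g$,
\item[(ii)] all $v(\theta)_{(\mu)}$ have rank $r$, and $v(\theta)\in\range U$ whenever $\eps(\theta)>0$.
\end{itemize}
The module generated by the fields $X^\#$ over the analytic functions is denoted by $\Gp$.
\end{defn}

All statements about $\Lp$ and $\Gp$ are local. In coordinates $(\eps,y_1,\dots,y_N)$, the module $\Lp$ has the basis $\eps\partial_\eps,\partial_{y_1},\dots,\partial_{y_N}$. We call $Y\in\Lp$ \emph{radial} if $Y-\eps\partial_\eps\in\eps\Lp$. This does not depend on the choice of the $y_j$.

\begin{defn}[Depth]\label{def:depth}
A point $\theta^*\in D$ has \emph{depth} $m$ if, near $\theta^*$, there are a basis $Y_0,\dots,Y_N$ of $\Lp$, integers $m_i\ge0$ and an index $L$ such that the fields $\eps^{m_i}Y_i$ form a basis of $\Gp$ and the following holds.
\begin{itemize}
\item[(D1)] $Y_0$ is radial and $m_0=m$.
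\item[(D2)] $m_1\le\dots\le m_L\le m<m_i$ for $i>L$, and $dv(Y_1),\dots,dv(Y_L)$ are linearly independent at $\theta^*$.
\item[(D3)] There is $\nu\in\Vp$ with $\dotprod{\nu}{dv}=d\eps$ at $\theta^*$.
\end{itemize}
\end{defn}

Thus motion along $Y_i$ has cost $\eps^{-m_i}$. Among the motions that leave the boundary tensor unchanged, the radial one is strictly the cheapest.

We now construct a point of depth $m\ge1$. Until the last part of the proof of Theorem \ref{thm:depth}, let
\[
 a=m+6,\qquad s=2a-6,\qquad n_1=\dots=n_d=r=r_m=\tfrac32a(a-3).
\]

\subsection{Points on a Plane Curve}
Let $S=\bigoplus_iS_i=\R[z_1,z_2,w]$. For $H\in S_a$, let $H_1,H_2,H_w$ be its partial derivatives, $J$ the ideal they generate, and $R=S/J$.

\begin{lemma}\label{lem:curve}
There is $H\in S_a$ such that $H(z,1)$ has infinitely many real zeros and every form close to $H$ has the following properties.
\begin{itemize}
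\item[(H1)] The complex projective curve $H=0$ is smooth, the binary form $H(z,0)$ is squarefree, and the coefficient of $z_2^a$ is not zero.
\item[(H2)] Multiplication by $w^{3a-6-2i}$ is a bijection $R_i\to R_{3a-6-i}$ for $0\le 2i\le3a-6$.
\end{itemize}
\end{lemma}
\begin{proof}
For $H=z_1^a+2z_2^a-z_3^a$ with $z_3=w-z_1-z_2$, we have
\[
 R=\R[z_1,z_2,z_3]/(z_1^{a-1},z_2^{a-1},z_3^{a-1}),\qquad w=z_1+z_2+z_3 .
\]
For this ring, (H2) is Stanley's theorem \cite{Sta}. The curve is smooth, contains the real point $(\frac12,0,1)$, and has a non-zero coefficient of $z_2^a$. The partial derivatives of a smooth form are a regular sequence, so the dimensions of the $R_i$ are locally constant and (H2) is an open condition. A small perturbation makes $H(z,0)$ squarefree and preserves a real arc.
\end{proof}

The index set
\[
 \Gamma=\{\beta\in\N_0^2:\ \beta_2<a,\ |\beta|\le s\}
\]
has $r$ elements. We order it so that it starts with $(0,0),(1,0),(0,1)$, and put $\Gamma_+=\{\beta\in\Gamma:|\beta|>a\}$. For a configuration $\bz=(z^1,\dots,z^r)$ of points in $\R^2$, let $E(\bz)=((z^i)^\beta)_{\beta,i}\in\R^{r\times r}$. If $E(\bz)$ is invertible, every polynomial $Q$ has a unique interpolant in the span of the $z^\beta$, $\beta\in\Gamma$. Its coefficient row is denoted by $[Q]_\bz$. We define
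\[
 c(\bz)=-[z_2^a]_\bz,\qquad
 \sigma_\bz(z)=z_2^a+\sum_{\beta\in\Gamma}c_\beta(\bz)z^\beta,\qquad
 c_+=(c_\beta)_{\beta\in\Gamma_+}.
\]
The polynomial $\sigma_\bz$ vanishes at all points of $\bz$. Therefore
\begin{equation}\label{eq:cdot}
 c_\beta(\lambda\bz)=\lambda^{a-|\beta|}c_\beta(\bz),\qquad
 \dot c=-[\kappa\cdot\nabla\sigma_\bz]_\bz\quad\text{if }\dot z^i=\kappa(z^i)\text{ for all }i .
\end{equation}

The monomials $z^\beta$, $\beta\in\Gamma$, form a basis of the polynomials of degree at most $s$ modulo $H(z,1)$. The curve is irreducible and has infinitely many real points. Hence there is a real configuration $\bz^*$ on it with $E(\bz^*)$ invertible. Translations and dilations preserve (H1) and (H2), so we may assume that $\bz^*$ lies in
\[
 \mathcal C=\Bigl\{\bz:\ \sum_iz^i=0,\ \sum_i\|z^i\|^2=1\Bigr\}.
\]
We have $c_+(\bz^*)=0$.

\begin{lemma}\label{lem:fields}
Let $\bz$ be close to $\bz^*$ with $c_+(\bz)=0$, and put $\sigma=\sigma_\bz$. For a polynomial vector field $\kappa$ on $\R^2$, let $\Lambda(\kappa)=[\kappa\cdot\nabla\sigma]_\bz$.
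\begin{itemize}
\item[(i)] The map $\kappa\mapsto(\Lambda_\beta(\kappa))_{\beta\in\Gamma_+}$ is surjective on the fields of degree at most $a-4$.
\item[(ii)] If $\deg\kappa\le a-5$ and $\Lambda_\beta(\kappa)=0$ for $|\beta|\ge a$, then $\kappa(z)=t-t_0z$ with $t\in\R^2$, $t_0\in\R$.
\item[(iii)] If $\deg\kappa\le a-5$ and $\Lambda_\beta(\kappa)=0$ for $|\beta|>a+1$, then $(\Lambda_\beta(\kappa))_{|\beta|=a+1}$ lies in a proper subspace that depends only on $\bz$.
\item[(iv)] $c_\beta(\bz)\ne0$ for some $\beta$ with $|\beta|=a-1$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $H$ now be the homogenisation of $\sigma$. It satisfies (H1) and (H2). A polynomial of degree at most $s$ vanishes on $\bz$ exactly if it is a multiple of $\sigma$. We use Euler's identity $aH=z_1H_1+z_2H_2+wH_w$ throughout.

(i): By (H2) with $i=a$, we have $S_s=J_s+w^{a-6}S_a$. An element of $J_s$ is $\alpha_1H_1+\alpha_2H_2+\gamma H_w$ with coefficients of degree $a-5$. At $w=1$ it equals $(\alpha-\gamma z)\cdot\nabla\sigma+a\gamma\sigma$. Hence, modulo $\sigma$ and polynomials of degree at most $a$, every polynomial of degree at most $s$ has the form $\kappa\cdot\nabla\sigma$ with $\deg\kappa\le a-4$.

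(ii): We have $\kappa\cdot\nabla\sigma=Q+\gamma\sigma$ with $\deg Q\le a-1$ and $\deg\gamma\le a-6$. Homogenising to degree $s$ gives $w^{a-5}\hat Q\in J$, where $\hat Q\in S_{a-1}$ is the homogenisation of $Q$. By (H2) with $i=a-1$, it follows that $\hat Q\in J_{a-1}$. This means $Q=t\cdot\nabla\sigma+t_0(a\sigma-z\cdot\nabla\sigma)$, and so
\[
 (\kappa-t+t_0z)\cdot\nabla\sigma=(\gamma+at_0)\sigma .
\]
Write the homogenisation of this identity as $\alpha_1H_1+\alpha_2H_2=a\delta H$. Then
\[
 (\alpha_1-\delta z_1)H_1+(\alpha_2-\delta z_2)H_2-\delta wH_w=0 .
\]
The coefficients have degree $a-5$. A regular sequence of forms of degree $a-1$ has no non-zero relation of that degree. Hence $\delta=0$ and $\alpha=0$.

(iii): Put $\zeta=\sum_{|\beta|=a+1}\Lambda_\beta(\kappa)z^\beta$. Homogenising as in (ii), we obtain
\[
 \alpha_1H_1+\alpha_2H_2+\delta wH_w=w^{a-7}Z,
\]
where $\alpha_1,\alpha_2\in S_{a-5}$, $Z\in S_{a+1}$ and $Z(z,0)=\zeta$.

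If $a=7$, setting $w=0$ shows that $\zeta$ lies in the ideal generated by $H_1(z,0)$ and $H_2(z,0)$. Its part of degree $a+1$ has dimension at most $6<a+2$.

If $a\ge8$, setting $w=0$ gives a relation of degree $a-5$ between the coprime forms $H_1(z,0)$ and $H_2(z,0)$ of degree $a-1$. So $w$ divides $\alpha_1$ and $\alpha_2$, and $w^{a-8}Z\in J$. By (H2) with $i=a+1$, we get $Z\in J$. Thus $\zeta$ lies in $J_{a+1}|_{w=0}$, which has dimension at most $9<a+2$.

In both cases $\zeta$ lies in a proper subspace of the binary forms of degree $a+1$ that contains $z_1H(z,0)$ and $z_2H(z,0)$. These two forms and the monomials $z^\beta$ with $\beta\in\Gamma$, $|\beta|=a+1$, span all such forms. Hence the subspace does not contain all these monomials.

(iv): Otherwise $H_w=wQ$ with $0\ne Q\in S_{a-2}=R_{a-2}$. This contradicts (H2) with $i=a-2$.
\end{proof}

\subsection{Construction of the Chart}
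We let the configuration shrink to the origin at scale $\eps$, while it deviates slightly from a curve of degree $a$. Near $(0,\bz^*,0)$, define
\[
 M_0=\bigl\{(\eps,\bz,\zeta)\in\R\times\mathcal C\times\R^{\Gamma_+}:\
 c_\beta(\bz)=\eps^{|\beta|-a}\zeta_\beta\text{ for all }\beta\in\Gamma_+\bigr\}.
\]
By Lemma \ref{lem:fields}(i), the derivative of $c_+$ at $\bz^*$ is surjective. It vanishes on translations and dilations, so it remains surjective on the tangent space of $\mathcal C$. Hence $M_0$ is an analytic manifold, and $\eps$, $\zeta$ and suitable functions of $\bz$ are coordinates on it. We write $\bx=\eps\bz$. For $\eps\neq0$, Eq.~\eqref{eq:cdot} gives
\begin{equation}\label{eq:cx}
 c_\beta(\bx)=\eps^{a-|\beta|}c_\beta(\bz)\quad(|\beta|\le a),\qquad
 c_\beta(\bx)=\zeta_\beta\quad(|\beta|>a).
\end{equation}

Let $\mathcal H$ be the set of tuples $h=(h_1,\dots,h_d)$ of $r\times r$ matrices near the identity with the following normalisation. The first row of $h_\mu$ is $e_1^T$ for $\mu<d$. The second and third rows of $h_1$ are $e_2^T+\xi_1e_1^T$ and $e_3^T+\xi_2e_1^T$ for some $\xi\in\R^2$. On $M=\mathcal H\times M_0$, define for $\eps\ne0$
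\begin{equation}\label{eq:p}
 p_\mu=h_\mu E(\bx)\quad(\mu<d),\qquad p_d=h_dE(\bx)^{-T},\qquad v=U(p).
\end{equation}
Then $v=(h_1\otimes\dots\otimes h_d)\tau$, where
\[
 \tau_{\beta^1,\dots,\beta^{d-1},\gamma}=\bigl([x^{\beta^1+\dots+\beta^{d-1}}]_\bx\bigr)_\gamma .
\]
For a polynomial $Q$ and a polynomial vector field $q$, let $T(Q)$ and $N(q)$ be the $r\times r$ matrices with rows $[Qx^\beta]_\bx$ and $[q\cdot\nabla x^\beta]_\bx$, $\beta\in\Gamma$. With $E=E(\bx)$, we have
\begin{equation}\label{eq:TN}
 T(Q)E=E\diag(Q(x^i)),\qquad \dot E=N(q)E\quad\text{if }\dot x^i=q(x^i).
\end{equation}

\begin{lemma}\label{lem:analytic}
\begin{itemize}
\item[(i)] For every polynomial $Q$, the row $[Q]_\bx$ extends analytically to $M_0$. Hence $v$ extends analytically to $M$, and all its unfoldings $v_{(\mu)}$ have rank $r$.
\item[(ii)] The matrices $h_\mu$ and the row $c(\bx)$ are analytic functions of the tensor $v$, defined on an open subset of $\Vp$.
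\end{itemize}
\end{lemma}
\begin{proof}
(i): For $|\gamma|>s$, the entry $([x^\gamma]_\bx)_\beta=\eps^{|\gamma|-|\beta|}([z^\gamma]_\bz)_\beta$ is analytic. For $\gamma\in\Gamma$ there is nothing to prove. For the remaining $\gamma$, we have $|\gamma|\le s$ and $\gamma_2\ge a$. The equations $[x^{\gamma-(0,a)}\sigma_\bx]_\bx=0$ form a square linear system for the corresponding rows $[x^\gamma]_\bx$. Its coefficients are analytic by Eq.~\eqref{eq:cx}. At $\eps=0$, each equation expresses $x^\gamma$ by monomials of higher degree, or of equal degree and smaller second exponent. So the system is unitriangular there, and its solution is analytic.

Fixing all but one of $\beta^1,\dots,\beta^{d-1}$ at zero turns $\tau$ into the identity matrix. This gives the ranks.

(ii): Fix the index $j\in\{1,2,3\}$ in mode $1$ and the first index in modes $3,\dots,d-1$. The resulting slices of $v$ are
\[
 V_1=h_2h_d^T,\qquad V_{1+l}=h_2\,(T(x_l)+\xi_lI)\,h_d^T\quad(l=1,2).
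\]
Since $\sum_ix^i=0$, the trace of $V_{1+l}V_1^{-1}$ is $r\xi_l$. Hence $K_l=h_2T(x_l)h_2^{-1}$ is an analytic function of $v$, and so is
\[
 e_1^TK_1^{\gamma_1}K_2^{\gamma_2}=[x^\gamma]_\bx\,h_2^{-1}.
\]
For $\gamma\in\Gamma$ these are the rows of $h_2^{-1}$. The choice $\gamma=(0,a)$ then gives $c(\bx)$, and $V_1$ gives $h_d$. Finally, fixing the first index in all modes except $\mu$ and $d$ gives $h_\mu h_d^T$.
\end{proof}

A field $Y\in\Lp$ moves the points with velocity $\dot x^i=\eps(\lambda z^i+\dot z^i)$, where $\lambda=Y\eps/\eps$. By interpolation we can write
\[
 \dot x^i=\eps\,\hat q(z^i),\qquad\hat q(z)=\sum_{\beta\in\Gamma}\hat q_\beta z^\beta,
\]
with analytic coefficients $\hat q_\beta:M\to\R^2$.

\begin{lemma}\label{lem:module}
There is a map $X\mapsto X^\#$ that makes $v:M\to\Vp$ a boundary chart. For $Y\in\Lp$ and $l\ge0$,
\begin{equation}\label{eq:cost}
 \eps^lY\in\Gp\quad\Longleftrightarrow\quad
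 \eps^{\,l+1-|\beta|}\hat q_\beta\text{ is analytic for all }\beta\in\Gamma .
\end{equation}
\end{lemma}
\begin{proof}
Call a velocity $(\dot h,\ \dot x^i=q(x^i))$ \emph{admissible} if $\dot h$ is analytic and tangent to $\mathcal H$, the field $q=\sum_{\beta\in\Gamma}q_\beta x^\beta$ has analytic coefficients, and $\sum_iq(x^i)=0$.

An admissible velocity defines an element of $\Lp$. Indeed, the last condition makes the constant term of $q$ divisible by $\eps$, so $q(x^i)/\eps$ is analytic. Therefore
\[
 \lambda=\sum_i\dotprod{z^i}{q(x^i)/\eps},\qquad\dot\eps=\lambda\eps,\qquad
 \dot z^i=q(x^i)/\eps-\lambda z^i
\]
are analytic. By Lemma \ref{lem:analytic}(i), so is $\dot\zeta_\beta=-([q\cdot\nabla\sigma_\bx]_\bx)_\beta$.

Let $X\in\mathfrak g$. For $\mu<d$, let $Q_\mu$ be the polynomial with coefficient row $e_1^TX_\mu h_\mu$, and put $Q=\sum_{\mu<d}Q_\mu$. The second and third rows of $X_1h_1-h_1T(Q_1)$ are the coefficients of a vector field. Subtract its mean over the points $x^i$ and call the result $q$. Define $X^\#$ by $\dot x^i=q(x^i)$ and
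\[
 \dot h_\mu=X_\mu h_\mu-h_\mu T(Q_\mu)-h_\mu N(q)\quad(\mu<d),\qquad
 \dot h_d=X_dh_d+h_dT(Q)^T+h_dN(q)^T .
\]
The first row of $\dot h_\mu$ vanishes for $\mu<d$, and the second and third rows of $\dot h_1$ are multiples of $e_1^T$. So $X^\#$ is admissible. By Eq.~\eqref{eq:TN},
\[
 \dot p_\mu=X_\mu p_\mu-p_\mu\diag(Q_\mu(x^i))\quad(\mu<d),\qquad
 \dot p_d=X_dp_d+p_d\diag(Q(x^i)).
\]
The diagonal terms cancel in $U$, so $dv(X^\#)=X\cdot v$.

Conversely, an admissible velocity is obtained from the analytic choice
\[
 X_\mu=(\dot h_\mu+h_\mu N(q))h_\mu^{-1}\quad(\mu<d),\qquad
 X_d=(\dot h_d-h_dN(q)^T)h_d^{-1},
\]
for which all $Q_\mu$ vanish. Hence $\Gp$ consists exactly of the admissible velocities. For $\eps^lY$ we have $q_\beta=\eps^{l+1-|\beta|}\hat q_\beta$, which proves \eqref{eq:cost}.
\end{proof}

\begin{theorem}\label{thm:depth}
Let $m\ge1$, $d\ge3$ and $n_1,\dots,n_d\ge r\ge r_m$. There is a boundary chart with a point of depth $m$. Near this point, the tensors $v(\theta)$ with $\theta\in D$ have rank greater than $r$. For $\eps>0$, the largest of the $r$ rank-one terms of $v(\theta)$ has norm $\asymp\eps^{-(2m+6)}$.
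\end{theorem}
\begin{proof}
We first treat $n_\mu=r=r_m$ with the chart above. Recall that $m=a-6$. If $\hat q=z+\eps\kappa$, then Eqs.~\eqref{eq:cdot} and \eqref{eq:cx} give
\begin{equation}\label{eq:radial}
 \eps^{|\beta|-a-1}\bigl(\dot\zeta_\beta+(|\beta|-a)\zeta_\beta\bigr)
 =-\bigl([\kappa\cdot\nabla\sigma_\bz]_\bz\bigr)_\beta\qquad(\beta\in\Gamma_+).
\end{equation}

\emph{Step 1: there is a radial field $Y_0$ with $\eps^mY_0\in\Gp$.}
Restrict the right-hand side of Eq.~\eqref{eq:radial} to fields $\kappa$ of degree at most $a-4$ with $\sum_i\kappa(z^i)=0$. At $\bz^*$ this linear map is surjective, by Lemma \ref{lem:fields}(i) and because constant fields lie in the kernel. So it has an analytic right inverse near $\bz^*$, and we can solve Eq.~\eqref{eq:radial} with $\dot\zeta=0$ and analytic $\kappa$. Together with $\dot h=0$ this defines $Y_0$. It is radial, since $\lambda-1$ and all $\dot z^i$ are divisible by $\eps$. Condition \eqref{eq:cost} holds for $l=m$, since $m+2-|\beta|\ge0$ for $|\beta|\le a-4$.

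\emph{Step 2: near no point of $D$ is there a radial field $Y$ with $\eps^{m-1}Y\in\Gp$.}
For such a field, $\hat q=z+\eps\kappa$ with analytic $\kappa$, and $\dot\zeta=0$ on $D$. By \eqref{eq:cost}, $\deg\kappa\le m+1=a-5$ on $D$. At $\eps=0$, Eq.~\eqref{eq:radial} says that $\Lambda_\beta(\kappa)=-\zeta_\beta$ for $|\beta|=a+1$ and $\Lambda_\beta(\kappa)=0$ for $|\beta|>a+1$. On $D$, the vector $\zeta$ ranges over an open set while $\bz$ is fixed. This contradicts Lemma \ref{lem:fields}(iii).

\emph{Step 3: if $Y\in\Lp$, $\eps^mY\in\Gp$ and $dv(Y)=0$ at $\theta\in D$, then $Y(\theta)=0$.}
By Lemma \ref{lem:analytic}(ii) and Eq.~\eqref{eq:cx}, at $\theta$ we have $\dot h=0$, $\dot\zeta=0$ and $\dot c_\beta(\bz)=0$ for $|\beta|=a$. The last identity also holds for $|\beta|>a$, since $c_+(\bz)=0$ on $D$. By \eqref{eq:cost}, the velocities $\dot z^i$ are the values of the field $\hat q-\lambda z$, which has degree at most $m+1=a-5$ at $\theta$. Lemma \ref{lem:fields}(ii) gives $\dot z^i=t-t_0z^i$. Tangency to $\mathcal C$ forces $t=0$ and $t_0=0$.

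\emph{Step 4: choice of the basis.}
Express generators of $\Gp$ in a basis of $\Lp$. The resulting matrix has full row rank off $D$, by \eqref{eq:cost}. Choose an entry whose order of vanishing along $D$ is least, and pass to a neighbourhood of a point of $D$ where it is a power of $\eps$ times a unit. It divides all other entries, so its row and column can be cleared. Repeating this gives a basis $(Y_i')$ of $\Lp$ such that $(\eps^{m_i}Y_i')$ is a basis of $\Gp$.

Write $Y_0=\sum_i\alpha_iY_i'$. By Step 1, $\alpha_i$ vanishes on $D$ if $m_i>m$. If this were also true for all $i$ with $m_i=m$, then $\sum_{m_i<m}\alpha_iY_i'$ would contradict Step 2. Choose $\theta^*\in D$ and $j$ with $m_j=m$ and $\alpha_j(\theta^*)\ne0$. Replacing $Y_j'$ by $Y_0$ preserves both bases near $\theta^*$. After renumbering, (D1) and the ordering in (D2) hold.

The vectors $Y_1(\theta^*),\dots,Y_N(\theta^*)$ form a basis of the tangent space of $D$. Step 3, applied to constant combinations of $Y_1,\dots,Y_L$, therefore gives the independence in (D2).

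By Lemma \ref{lem:fields}(iv), there is $\beta$ with $|\beta|=a-1$ and $c_\beta(\bz)\neq0$ at $\theta^*$. By Lemma \ref{lem:analytic}(ii), $\eps c_\beta(\bz)$ is an analytic function of $v$. A multiple of the gradient of this function is the tensor $\nu$ required in (D3).

\emph{Step 5: larger $r$ and $n_\mu$.}
Split $\R^r$ into $\R^{r_m}$ and $r-r_m$ one-dimensional blocks, and split $\R^{n_\mu}$ into $\R^r$ and one remaining block. Let $B_\mu=I+O_\mu\in\R^{n_\mu\times r}$, where $I$ is the standard embedding and $O_\mu$ is small with zero diagonal blocks. With additional scalar coordinates $\omega_j$ near $1$, set
\[
 \tilde v=(B_1\otimes\dots\otimes B_d)\bigl(v(\theta)\oplus\omega_1\oplus\dots\oplus\omega_{r-r_m}\bigr).
\]
For $X\in\mathfrak g$ there is a unique decomposition $X_\mu B_\mu=\dot O_\mu+B_\mu Z_\mu$, where $Z_\mu$ is block diagonal and $\dot O_\mu$ has zero diagonal blocks. The first blocks of the $Z_\mu$ act on $\theta$ by the lift already constructed, and the other blocks scale the $\omega_j$. Together with $\dot O$ this defines $X^\#$. Since $X_\mu B_\mu$ is an arbitrary matrix, the new module $\Gp$ is generated by the old one and the coordinate fields of $O$ and $\omega$. We give these fields the exponent zero.

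At $O=0$, a variation of block $(i,j)$ of $O_\mu$ changes only the block of $\tilde v$ with index $i$ in mode $\mu$ and index $j$ in all other modes. It does so injectively, because the unfoldings have full rank. As $d\ge3$, different triples $(\mu,i,j)$ give different off-diagonal blocks. Variations of $\theta$ and of the $\omega_j$ lie in distinct diagonal blocks. Hence (D1)--(D3) persist.

\emph{Step 6: rank and size of the terms.}
Up to injective maps in the modes, $\tilde v$ is the direct sum of $\tau$ and a diagonal tensor. Contracting all modes except $2$ and $d$ with suitable vectors gives the $r\times r$ matrices $I$ and $T(x_1)\oplus0$. A representation with $r$ terms would make the second matrix diagonalisable. On $D$ it is nilpotent by Eq.~\eqref{eq:TN}, and it is not zero. So the rank exceeds $r$ there.

For $\eps>0$, all factor matrices have full column rank, so the rank-one terms are unique \cite{LRA}. In Eq.~\eqref{eq:p}, the columns of $E(\bx)$ tend to $e_1$, and $E(\bx)^{-T}=\diag(\eps^{-|\beta|})E(\bz)^{-T}$. The largest term therefore has norm $\asymp\eps^{-s}$, and $s=2m+6$.
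\end{proof}

\section{Changes of Basis and the Alternating Least Squares Algorithm}\label{sec:als}

The estimates of this section involve only the represented tensor. For that reason they remain valid while the parameters diverge.

\begin{defn}[Slope]
For $v\in\Vp$, let
\[
 g_\mu(v)=\max_{\|Z\|\le1}\bigl|\dotprod{Av-b}{Z\times_\mu v}\bigr|,\qquad
 g(v)=\sum_{\mu=1}^dg_\mu(v).
\]
\end{defn}

\begin{lemma}\label{lem:als}
Suppose that all $v^*_{(\mu)}$ have rank $r$ and that $g(v^*)=0$ for $b=b^*$. If $(v_k,b)$ is close to $(v^*,b^*)$, then every micro-step of sweep $k$ has a unique solution $p_\mu^{k+1}=\exp(X_\mu)p_\mu^k$, and
\begin{equation}\label{eq:als}
 \sum_\mu\|X_\mu\|\le Cg(v_k),\qquad f(v_k)-f(v_{k+1})\asymp g(v_k)^2 .
\end{equation}
The constants are uniform in a neighbourhood of $(v^*,b^*)$.
\end{lemma}
\begin{proof}
Let $v=U(p)$ be the tensor before the micro-step in mode $\mu$, and suppose it is close to $v^*$. Then $v_{(\mu)}=p_\mu K^T$, where $K$ is the Khatri--Rao product of the other factors. The $r$-th singular value of $v_{(\mu)}$ is bounded below, so $p_\mu$ and $K$ have full column rank. The micro-step is therefore uniquely solvable, and it minimises $f$ over the subspace $\{Z\times_\mu v\}$.

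Every element $\Delta$ of this subspace equals $Z\times_\mu v$ with $Z=\Delta_{(\mu)}v_{(\mu)}^+$ and $\|Z\|\le C\|\Delta\|$. The correction $\Delta_\mu$ made by the micro-step is the $A$-orthogonal projection of $A^{-1}b-v$ onto the subspace. Hence $\|\Delta_\mu\|\asymp g_\mu(v)$, and $f$ decreases by $\frac12\dotprod{A\Delta_\mu}{\Delta_\mu}$, as in \cite{EHK}. The new factor is $(I+Z)p_\mu$, and we take $X_\mu=\log(I+Z)$.

Since $g_\mu$ is locally Lipschitz, we have $|g_\mu(v)-g_\mu(v_k)|\le C\sum_{\mu'<\mu}\|\Delta_{\mu'}\|$. Induction over $\mu$ shows that the whole sweep stays close to $v^*$ and that $\sum_\mu\|\Delta_\mu\|\asymp g(v_k)$. This proves \eqref{eq:als}.
\end{proof}

\begin{remark}\label{rem:lift}
Let $v_k=v(\theta_k)$ in a boundary chart. By Definition \ref{def:chart}(i), following the fields $X_1^\#,\dots,X_d^\#$ for unit time each leads to a point $\theta_{k+1}$ with $v(\theta_{k+1})=v_{k+1}$. The path has length $O(g(v_k))$. The fields are tangent to $D$, so $\eps$ keeps its sign.
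\end{remark}

\section{Convergence Analysis}\label{sec:analysis}

In this section, $\theta^*$ is a point of depth $m\ge0$ in an arbitrary boundary chart. Put $v^*=v(\theta^*)$, $F=f\circ v$, and
\[
 b^*=Av^*-\rho\nu,
\]
with $\nu$ from (D3) and $\rho>0$. For $b=b^*$ we have
\begin{equation}\label{eq:dF}
 dF=\rho\,d\eps\quad\text{at }\theta^* .
\end{equation}
In particular $YF(\theta^*)=0$ for all $Y\in\Lp$, and $g(v^*)=0$. At $\theta^*$ the matrix
\begin{equation}\label{eq:hess}
 (Y_iY_jF)_{i,j=1}^L=\bigl(\dotprod{A\,dv(Y_i)}{dv(Y_j)}\bigr)_{i,j=1}^L+O(\rho)
\end{equation}
is symmetric, because $[Y_i,Y_j]\in\Lp$. By (D2) it is positive definite for small $\rho$. We fix such a $\rho$.

The fields $Y_1,\dots,Y_L$ act at different speeds and need not commute. Their combined motion could therefore produce a drift in the other directions. The next lemma gives coordinates in which that drift is controlled by the slope.

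\begin{lemma}\label{lem:coords}
Near $\theta^*$ there are coordinates $(t,\eta,\phi)$ with $t\in\R^L$ and $\eta\in\R$, and a function $\Psi(\phi)$, all depending analytically on $b$ near $b^*$, with the following properties. The coordinates and $\nabla\Psi$ vanish at $(\theta^*,b^*)$, and $\eta/\eps$ is positive and analytic. For $\eps>0$, uniformly near $(\theta^*,b^*)$,
\begin{gather}
 \Ep:=F-\Psi(\phi)\asymp\|t\|^2+\eta,\label{eq:E}\\
 g\ge c\,\eta^m(\|t\|+\eta),\label{eq:slope}\\
 \|X^\#\phi\|\le Cg\,\|X\|,\qquad|X^\#\log\eta|\le C(g+\eta^m)\|X\|.\label{eq:drift}
\end{gather}
\end{lemma}
\begin{proof}
Let $u_i=Y_iF$ for $1\le i\le L$. The leading principal minors of \eqref{eq:hess} do not vanish. Hence there are fields $\tilde Y_i=Y_i+\sum_{1\le j<i}\alpha_{ij}Y_j$ with
\[
 \tilde Y_iu_j=0\qquad(j<i).
\]
Since $m_j\le m_i$ for $1\le j<i$, replacing $Y_i$ by $\tilde Y_i$ preserves the basis of $\Gp$. The set $\mathcal S=\{u=0\}$ is a submanifold. It is transversal to the span of the $\tilde Y_i$, and hence to $D$. Choose coordinates $(\eta,\phi)$ on $\mathcal S$ with $\eta=\eps|_{\mathcal S}$, and extend them by
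\[
 \theta=\exp(t_1\tilde Y_1)\circ\dots\circ\exp(t_L\tilde Y_L)(\eta,\phi).
\]
The flows preserve $D$, so $\eta/\eps$ is positive and analytic.

The flows of $\tilde Y_i,\dots,\tilde Y_L$ preserve $u_1,\dots,u_{i-1}$. Therefore $\{t_1=\dots=t_{i-1}=0\}$ is contained in $\{u_1=\dots=u_{i-1}=0\}$. Both are submanifolds of the same dimension, so they agree locally, and
\begin{equation}\label{eq:tu}
 \sum_{j<i}|t_j|\asymp\sum_{j<i}|u_j|\qquad(2\le i\le L+1).
\end{equation}

Let $\Psi(\phi)$ be the value of $F$ at $(0,0,\phi)$. We have $\partial_tF=0$ at $t=0$, and $\partial_t^2F$ is positive definite by \eqref{eq:hess}. By Eq.~\eqref{eq:dF}, $\partial_\eta F=\rho$ and $\partial_\phi F=0$ at $(\theta^*,b^*)$. This proves \eqref{eq:E} and the claim about $\nabla\Psi$.

Write $Y_0=\eps(\partial_\eps+Y')$ with $Y'\in\Lp$. Eq.~\eqref{eq:dF} gives $Y_0F\ge\rho\eps/2$ near $(\theta^*,b^*)$. Every field $\eps^{m_i}Y_i$ is an analytic combination of fields $X^\#$, and $|X^\#F|\le Cg\|X\|$. Hence
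\begin{equation}\label{eq:slope2}
 g\ge c\Bigl(\eps^{m+1}+\sum_{i=1}^L\eps^{m_i}|u_i|\Bigr).
\end{equation}
Together with \eqref{eq:tu}, this implies \eqref{eq:slope}.

It suffices to check \eqref{eq:drift} on the basis of $\Gp$. Let $\psi$ be $\log\eta$ or a component of $\phi$. Then $Y\psi$ is analytic for every $Y\in\Lp$. For $1\le i\le L$, we have $\tilde Y_i=\partial_{t_i}$ on $\{t_1=\dots=t_{i-1}=0\}$, so $\tilde Y_i\psi$ vanishes there. By \eqref{eq:tu} and \eqref{eq:slope2},
\[
 \eps^{m_i}|\tilde Y_i\psi|\le C\eps^{m_i}\sum_{j<i}|u_j|
 \le C\sum_{j<i}\eps^{m_j}|u_j|\le Cg .
\]
For $i>L$ we have $\eps^{m_i}|Y_i\psi|\le C\eps^{m+1}\le Cg$. Finally, $Y_0$ vanishes on $D$ as a tangent vector. So $\eps^m\|Y_0\phi\|\le C\eps^{m+1}\le Cg$, while $\eps^m|Y_0\log\eta|\le C\eta^m$.
\end{proof}

A subscript $k$ now denotes the value at the point $\theta_k$ of Remark \ref{rem:lift}.

\begin{lemma}\label{lem:trap}
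If $(\theta_1,b)$ is sufficiently close to $(\theta^*,b^*)$ and $\eps(\theta_1)>0$, then all $\theta_k$ are defined and stay in a prescribed neighbourhood of $\theta^*$. Moreover,
\begin{gather}
 \Ep_k-\Ep_{k+1}\asymp f(v_k)-f(v_{k+1})\asymp g_k^2,\label{eq:dec}\\
 \|\phi_{k+1}-\phi_k\|\le Cg_k^2,\qquad
 |\log(\eta_{k+1}/\eta_k)|\le C(g_k+\eta_k^m)g_k.\label{eq:step}
\end{gather}
\end{lemma}
\begin{proof}
Consider one sweep that starts close to $\theta^*$. Its path has length $O(g_k)$, and $g_k$ is small. The functions $X^\#\phi$ and $X^\#\log\eta$ are analytic, so along the path they differ from their values at $\theta_k$ by $O(g_k\|X\|)$. Now \eqref{eq:als} and \eqref{eq:drift} give \eqref{eq:step}.

Since $\nabla\Psi$ vanishes at $(\theta^*,b^*)$, we can shrink the neighbourhood so that
\[
 |\Psi(\phi_{k+1})-\Psi(\phi_k)|\le\tfrac12\bigl(f(v_k)-f(v_{k+1})\bigr).
\]
This gives \eqref{eq:dec}. As long as $\theta_1,\dots,\theta_k$ lie in this neighbourhood, we obtain
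\[
 \|t_{k+1}\|^2+\eta_{k+1}\le C\Ep_{k+1}\le C\Ep_1,\qquad
 \|\phi_{k+1}-\phi_1\|\le C\Ep_1 .
\]
If $\Ep_1$ and $\phi_1$ are small enough, then $\theta_{k+1}$ lies in the neighbourhood as well. The claim follows by induction.
\end{proof}

\begin{theorem}\label{thm:rate}
Let $\theta^*$ be a point of depth $m\ge0$ in a boundary chart. There are non-empty open sets $\mathcal B\subset\Vp$ and $\mathcal P\subset P$ such that, for $b\in\mathcal B$ and $p^1\in\mathcal P$, all micro-steps are uniquely solvable and $v_k=v(\theta_k)$, where $\theta_k$ converges to a point $\bar\theta\in D$ near $\theta^*$. Furthermore,
\[
 f(v_k)-f(v(\bar\theta))\asymp\eps(\theta_k)\asymp k^{-1/(2m+1)},
\]
with constants that may depend on $b$ and $p^1$.
\end{theorem}
\begin{proof}
Let $\mathcal B$ be a small neighbourhood of $b^*$. Take $\theta$ close to $\theta^*$ with $\eps(\theta)>0$, and write $v(\theta)=U(p)$. The matrices $p_\mu$ have full column rank, so the tuples $(\exp(X_\mu)p_\mu)_\mu$ with small $X$ fill an open set $\mathcal P\subset P$. Each of them represents a tensor $v(\theta_1)$ to which Lemma \ref{lem:trap} applies. We take the neighbourhood so small that $\frac12\le\eta_{k+1}/\eta_k\le2$.

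We first show that $\eta_k\asymp\Ep_k$. One inequality is contained in \eqref{eq:E}. From \eqref{eq:slope}, \eqref{eq:dec} and \eqref{eq:step} we get
\[
 |\log(\eta_{k+1}/\eta_k)|\le C\,\frac{\Ep_k-\Ep_{k+1}}{\|t_k\|+\eta_k}.
\]
By \eqref{eq:E} there is $\delta>0$ such that $\eta_k\le\delta\Ep_k$ implies $\|t_k\|\ge c\sqrt{\Ep_k}$. In that case, since $\Ep_k$ is small,
\[
 |\log(\eta_{k+1}/\eta_k)|\le C\sqrt{\Ep_k}\;\frac{\Ep_k-\Ep_{k+1}}{\Ep_k}
 \le\log(\Ep_k/\Ep_{k+1}),
\]
so $\eta/\Ep$ does not decrease in this sweep. If instead $\eta_k>\delta\Ep_k$, then $\eta_{k+1}/\Ep_{k+1}\ge\delta/2$. Hence $\eta_k/\Ep_k\ge\min\{\eta_1/\Ep_1,\delta/2\}$ for all $k$.

Now \eqref{eq:slope} and \eqref{eq:dec} give $\Ep_k-\Ep_{k+1}\ge c\,\Ep_k^{2m+2}$. So $\Ep_k^{-(2m+1)}$ grows by at least a fixed positive amount in each sweep, and
\[
 \Ep_k\le Ck^{-1/(2m+1)} .
\]
Thus $t_k\to0$ and $\eta_k\to0$. The sequence $(\phi_k)$ converges by \eqref{eq:dec} and \eqref{eq:step}. Therefore $\theta_k\to\bar\theta\in D$, and summing \eqref{eq:dec} gives $f(v_k)-f(v(\bar\theta))\asymp\Ep_k$.

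For the lower bound, let $k$ be large and let $j<k$ be the last index with $\eta_j\ge2\eta_k$. Then $\eta_i\le4\eta_k$ for $j\le i\le k$, and $\sum_{i\ge j}g_i^2\le C\Ep_j\le C\eta_k$. By \eqref{eq:step} and the Cauchy--Schwarz inequality,
\[
 \log2\le C\sum_{i=j}^{k-1}\bigl(g_i^2+\eta_k^mg_i\bigr)
 \le C\eta_k+C\sqrt{k\,\eta_k^{2m+1}} .
\]
Since $\eta_k\to0$, it follows that $\eta_k\ge ck^{-1/(2m+1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem \ref{thm:rate} to the chart of Theorem \ref{thm:depth}. The limit $\bar v=v(\bar\theta)$ has rank greater than $r$ because $\bar\theta\in D$. The largest term has norm $\asymp\eps(\theta_k)^{-(2m+6)}\asymp k^{(2m+6)/(2m+1)}$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Example 1: Two Terms}
The simplest instance of the construction has one variable $x$, the basis $1,x$, and the two points $\pm\sqrt\eps$, so that $x^2=\eps$. For $d=3$ and $\eps=0$, exchanging the two basis vectors of the last mode turns $\tau$ into
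\[
 e_1\otimes e_1\otimes e_2+e_1\otimes e_2\otimes e_1+e_2\otimes e_1\otimes e_1 .
\]
This is the tensor of de Silva and Lim that motivates the boundedness assumption in \cite{EHK}. The only centred fields are the multiples of $q(x)=x$, which acts as $2\eps\partial_\eps$. The computations of Lemmas \ref{lem:analytic} and \ref{lem:module} show that $h$ and $\eps$ are analytic functions of $v$ and that $\Gp=\Lp$. The depth is zero, and Theorem \ref{thm:rate} gives the order $1/k$.

In this example, dilating the points leaves the limit tensor unchanged. In Section \ref{sec:boundary} a dilation also rescales the coefficients $\zeta$. Restoring them is what costs $\eps^{-m}$.

\subsection{Example 2: Random Data}
The first cases of Theorem \ref{thm:main} are the following.
\begin{center}
\begin{tabular}{c|c|c|c}
$m$ & $r_m$ & order of $f(v_k)-f(\bar v)$ & sweeps to reduce it to $\delta$\\ \hline
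$1$ & $42$ & $k^{-1/3}$ & $\asymp\delta^{-3}$\\
$2$ & $60$ & $k^{-1/5}$ & $\asymp\delta^{-5}$\\
$3$ & $81$ & $k^{-1/7}$ & $\asymp\delta^{-7}$
\end{tabular}
\end{center}
Let $A=I$, and let the entries of $b\in\R^{r\times r\times r}$ and of $p^1$ be independent standard Gaussian variables. For every $m\ge1$ with $r_m\le r$, the order $k^{-1/(2m+1)}$ occurs with positive probability. The largest such $2m+1$ is asymptotic to $\sqrt{8r/3}$. Consequently, no bound $f(v_k)-\lim_jf(v_j)=O(k^{-\alpha})$ with $\alpha>0$ independent of $r$ holds almost surely, even if its constant may depend on the data and on the initial guess.

\subsection{Example 3: Relaxation and Other Sweep Orders}
Fix $K\in\N$ and $0<\delta\le1$. Suppose that every sweep has at most $K$ micro-steps and visits every mode, in any order. Suppose also that each correction $\Delta$ is multiplied by a factor $\omega\in[\delta,2-\delta]$. Such a step decreases $f$ by $\frac12\omega(2-\omega)\dotprod{A\Delta}{\Delta}$. The proof of Lemma \ref{lem:als} then gives \eqref{eq:als}, with one matrix exponential for each micro-step. Section \ref{sec:analysis} uses no other property of the algorithm. Hence Theorem \ref{thm:main} holds for all these variants with the same exponents, on open sets that depend on $K$ and $\delta$.

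\end{document}
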